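# Characterization of the Universal Strong Law for Kernel Regression with General Bandwidths and Kernel Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the Nadaraya–Watson estimate obeys a universal strong law, that is, converges almost surely at almost every point for every distribution with an integrable response. For monotone bandwidths and radial kernels with light or polynomial tails, we give a necessary and sufficient condition, which also covers moment assumptions slightly stronger than integrability. The condition can be met, so the unmodified window and Gaussian estimates obey the universal strong law for suitable bandwidths. The critical bandwidths are $n^{-O(1/\log\log n)}$ for compactly supported kernels and $n^{-O(\log\log\log n/\log\log n)}$ for Gaussian, logistic and stretched-exponential kernels. When the condition fails, a single distribution makes the estimate almost surely unbounded at almost every point.

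**Contents.** 1 Introduction · 2 Mathematical Background · 3 Main Results · 4 Results · 5 Conclusions · A Additional Details on the Kernels · B Technical Proofs

## 1 Introduction

Kolmogorov's strong law recovers $EY$ under the sole assumption $E|Y|<\infty$. Its counterpart in supervised learning is to recover $m(x)=E[Y\mid X=x]$ almost surely, at almost every $x$, under the same assumption. Kozek, Leslie and Schuster [9] call this a universal strong law for conditional expectations, and they ask for the minimal assumptions under which the Nadaraya–Watson estimate satisfies it. The property is also known as strong universal pointwise consistency [7]. It has been proved for truncated estimates [1], recursive estimates [12] and nearest neighbor estimates [13].

For the ordinary Nadaraya–Watson estimate, the published results known to us need more than integrability. They assume bounded responses [2, 6], stronger moments, or a regular design distribution [9, 11, 14]. Results on the integrated error, such as [8], concern a different mode of convergence. We show that no extra assumption on the distribution is needed when the bandwidth is chosen suitably, and we identify exactly which monotone bandwidths are suitable.

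The criterion uses a deterministic index that measures the influence of one large response during a time interval. We evaluate this index explicitly for the standard kernels. The convergence proof uses Etemadi's monotonicity argument [4] and the covering argument of Devroye and Wagner [3]. The divergence proof repeats independent copies of a finite counterexample to a maximal inequality, an idea that goes back to Stein [10].

## 2 Mathematical Background

Fix a norm on $\mathbb R^d$, with closed balls $B(x,r)$. Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R$, and let $\mu$ be the law of $X$. With $K_n(x)=H(\|x\|/h_n)$ and $0/0=0$, the estimate and its expected denominator are
$$
m_n(x)=\frac{\sum_{i\le n}Y_iK_n(x-X_i)}{\sum_{i\le n}K_n(x-X_i)},\qquad k_n(x)=n\,(K_n*\mu)(x).
$$
Positive constants $c,C$ may change from line to line. Time intervals consist of integers, and $\max\emptyset=0$. We write $\ell_1(t)=\max(1,\log t)$ and $\ell_{j+1}=\ell_1\circ\ell_j$.

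The following assumptions hold throughout.

- **(K)** The profile $H:[0,\infty)\to[0,1]$ is nonincreasing, $H(1)>0$, and $H(t)\le Ct^{-d-\beta}$ for some $\beta>0$.
- **(B)** The bandwidths satisfy $h_n\downarrow0$ and $nh_n^d\uparrow\infty$, not necessarily strictly.
- **(M)** The weight $\varphi:[0,\infty)\to[1,\infty)$ is nondecreasing, and $\varphi(t^2)\le C\varphi(t)$ for $t\ge2$.

Only when $\varphi$ is unbounded, we also assume that for some $0<\gamma<1/d$,
$$
h_n/h_{n'}\le C(n'/n)^\gamma\qquad(n\le n').\tag{1}
$$
Assumption (B) gives $h_n/h_{n'}\le(n'/n)^{1/d}\le n'/n$ for $n\le n'$. Iterating (M) gives $\varphi(2^st)\le C(1+s)^C\varphi(t)$ for $s\ge0$, and $\varphi((2+t)^q)\le C_q\varphi(t)$.

We call $H$ **light** if $H(At)\le H(t)^2$ for some $A>1$ and all $t\ge1$. We call it **heavy** if $H(t)\le CH(2t)$ for all $t$. Examples are given in Appendix A.

We say that **$\mathrm{SL}(\varphi)$ holds** if, for every distribution with $E|Y|\varphi(|Y|)<\infty$, we have $m_n(x)\to m(x)$ almost surely for $\mu$-almost every $x$. The universal strong law is $\mathrm{SL}(1)$.

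Two standard facts will be used. First, for $f\in L^1(\mu)$ and $\mu$-almost every $x$,
$$
\liminf_{r\to0}\frac{\mu(B(x,r))}{r^d}>0,\qquad \frac{K_n*(f\mu)(x)}{K_n*\mu(x)}\to f(x).\tag{2}
$$
These follow from Besicovitch's differentiation theorem [5, §2.9]; see also [2, 6]. For the second limit, $K_n1_{B(0,\delta)}$ is a mixture of indicators of centered balls, and the rest of $K_n$ is uniformly $o(h_n^d)$.

Second, for $R\ge1$, a ball of radius $Rr$ splits into at most $CR^d$ Borel sets of diameter at most $r$. Consequently,
$$
\int\frac{\mu(B(x,Rr))}{\mu(B(x,r))}\,\mu(dx)=\int\!\!\int_{B(y,Rr)}\frac{\mu(dx)}{\mu(B(x,r))}\,\mu(dy)\le CR^d,\tag{3}
$$
because each piece contributes at most $1$ to the inner integral.

**The influence index.** For a finite set $I$ of times and a finite Borel measure $\nu$, define
$$
\tau_{I,\nu}(x)=\max\{n\in I:\ n(K_n*\nu)(x)\le K_n(x/2)\},\qquad \Gamma(I)=\sup_\nu\int\tau_{I,\nu}\,d\nu .
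$$
Up to the dilation by $2$, $\tau_{I,\nu}(x)$ is the last time at which a unit response at the origin outweighs the expected denominator at $x$. We write $\Gamma(a,b)=\Gamma([a,b])$. The index is monotone and subadditive in $I$. Translating and rescaling $\nu$ gives, for $z\in\mathbb R^d$ and $u>0$,
$$
\int\max\{n\in I:\ k_n(x)\le uK_n((x-z)/2)\}\,\mu(dx)\le u\,\Gamma(I).\tag{4}
$$

**Condition (C).** There are integers $1=N_0<N_1<\cdots$ and a constant $C$ such that
$$
\sum_l\frac{N_l}{N_{l+1}}<\infty\qquad\text{and}\qquad\Gamma(N_l,n)\le C\varphi(n)\quad\text{whenever }N_l\le n<N_{l+1}.
$$

For light kernels the index reduces to a count. A **chain** is a sequence of times $n_1<\dots<n_T$ with
$$
h_{n_{i+1}}\le h_{n_i}/2,\qquad H(h_{n_i}/h_{n_{i+1}})\le n_i/n_{i+1}.
$$
Let $L(a,b)$ be the greatest length of a chain in $[a,b]$.

For the counterexample we need finite measures that tolerate small perturbations. A **test configuration** on $[a,b]$ consists of a finite set $F\subset\mathbb R^d$ containing $0$, a number $\varepsilon>0$, and a map $n(\cdot):F\to\{0\}\cup[a,b]$. We require that, whenever $n=n(x)\ne0$,
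$$
n\varepsilon\sum_{y\in F}H\Big(\big(\tfrac{\|x-y\|}{h_n}-\tfrac14\big)_+\Big)\le H\Big(\tfrac{\|x\|}{h_n}+\tfrac14\Big).\tag{5}
$$
Its **value** is $V=\varepsilon\sum_{x\in F}n(x)$. The choice $\nu=\varepsilon\sum_{y\in F}\delta_y$ shows that $V\le\Gamma(a,b)$. If $V\ge1$, the term $y=x$ in (5) and the definition of $V$ give
$$
a\le1/\varepsilon\le|F|\,b.\tag{6}
$$

The next three lemmas are proved in Appendix B.

**Lemma 2.1 (One Bandwidth Scale).** *Suppose that $h\le h_n\le2h$ for all $n\in I$. For $R\ge1$ and $v\ge0$,*
$$
\int_{B(0,Rh)}\max\{n\in I:n(K_n*\nu)(x)\le v\}\,\nu(dx)\le CR^dv,\tag{7}
$$
$$
\Gamma(I)\le C_0,\qquad\int_{\|x\|>Rh}\tau_{I,\nu}\,d\nu\le CR^{-\beta}.\tag{8}
$$
*For an arbitrary interval,*
$$
\Gamma(a,b)\le C\Big(1+\log\frac{h_a}{h_b}\Big),\qquad\int_{\|x\|>Rh_a}\tau_{[a,b],\nu}\,d\nu\le CR^{-\beta}.\tag{9}
$$

**Lemma 2.2 (Test Configurations).** *Let $H$ be light or heavy. There are constants $c,C$ and $\kappa\ge1$ with the following property. If $\Gamma(a,b)\ge C$ and $\rho\ge\max(2,b/a)$, then $[a,b]$ has a test configuration with $V\ge c\,\Gamma(a,b)$ and*
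$$
|F|\le\rho^\kappa,\qquad F\subset B(0,\rho^\kappa h_a),\qquad\|x-y\|\ge\rho^{-\kappa}h_b\ \text{ for distinct }x,y\in F.
$$
*If $H$ is light, then $\Gamma(a,b)\asymp L(a,b)$ for all $a\le b$.*

**Lemma 2.3 (Bandwidth Growth).** *If $\varphi$ is bounded and (C) holds, then (1) holds.*

## 3 Main Results

### 3.1 A Maximal Inequality

For $z\in\mathbb R^d$ and $u\ge0$, let
$$
\sigma_{z,u}(x)=\sup\{n\ge1:\ k_n(x)\le uK_n((x-z)/2)\},
$$
with value $0$ if there is no such $n$.

**Theorem 3.1 (Maximal Inequality).** *Assume (C). For every probability measure $\mu$ and every $\epsilon>0$, there are a Borel set $G$ with $\mu(G)>1-\epsilon$ and a constant $C$ such that*
$$
\int_G\sigma_{z,u}\,d\mu\le Cu\,\varphi(u)\qquad\text{for all }z\in\mathbb R^d,\ u\ge0.
$$

*Proof.* By assumption or by Lemma 2.3, (1) holds. Decrease $\beta$ so that $\eta=1-\gamma(d+\beta)>0$. Put $r_j=h_{2^j}$ and $P=\lceil1/\eta\rceil$.

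*Step 1: time windows.* For $N_l\le2^j<N_{l+1}$, set $M_j=N_{\max(l-P,0)}$. Subadditivity and (C) give
$$
\Gamma(M_j,2^j)\le C\varphi(2^j).\tag{10}
$$
For $l\ge P$, summing a geometric series and applying the arithmetic–geometric mean inequality gives
$$
\sum_{j:\,N_l\le2^j<N_{l+1}}\Big(\frac{M_j}{2^j}\Big)^\eta\le C\Big(\frac{N_{l-P}}{N_l}\Big)^{1/P}\le C\sum_{i=l-P}^{l-1}\frac{N_i}{N_{i+1}}.
$$
Hence $\sum_j(M_j/2^j)^\eta<\infty$.

*Step 2: the set $G$.* By Step 1 and (3), the function
$$
W(x)=\sum_{i,j\ge0}\Big(\frac{M_j}{2^j}\Big)^\eta2^{-i(d+\beta)}\,\frac{\mu(B(x,2^ir_j))}{\mu(B(x,r_j))}
$$
is $\mu$-integrable. Let $G$ be the set where $W\le D$ and $\mu(B(x,r_j))\ge r_j^d/D$ for all $j$. By (2), $\mu(G)>1-\epsilon$ for large $D$. For $x\in G$ and $R\ge1$,
$$
\mu(B(x,Rr_j))\le C\Big(\frac{2^j}{M_j}\Big)^\eta R^{d+\beta}\mu(B(x,r_j)),\qquad k_n(x)\ge cn^{1-\gamma d}.\tag{11}
$$

*Step 3: the last window.* Fix $z,u$ and write $\sigma=\sigma_{z,u}$. By (11), $\sigma$ is bounded on $G$. We may assume that its maximum on $G$ is positive. Let it be attained at $x^*$ and lie in $(2^{J-1},2^J]$.

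Since $k_{\sigma(x^*)}(x^*)\le u$, (11) gives $2^J\le(2+u)^C$. By (4) and (10),
$$
\int_{G\cap\{\sigma\ge M_J\}}\sigma\,d\mu\le u\,\Gamma(M_J,2^J)\le Cu\,\varphi(u).
$$

*Step 4: earlier times.* For $i\ge0$ and $0\le j\le J$, let $E_{j,i}$ consist of the $x\in G$ with
$$
2^{j-1}<\sigma(x)\le2^j,\qquad 2^{i-1}r_j<\|x-z\|\le2^ir_j,
$$
where the lower bound on the distance is omitted for $i=0$. For such $x$ we have $r_j\le h_{\sigma(x)}\le2r_j$. The definition of $\sigma$ and (K) therefore give
$$
2^j\mu(B(x,r_j))\le Cu\,2^{-i(d+\beta)}.\tag{12}
$$
Covering $B(z,2^ir_j)$ by $C2^{id}$ sets of diameter at most $r_j$, we obtain
$$
2^j\mu(E_{j,i})\le Cu\,2^{-i\beta}.\tag{13}
$$

For a second bound, let $x^*\in E_{J,i^*}$. Then $E_{j,i}\subset B(x^*,2^{i+i^*+1}r_j)$. Apply (11) and (12) at $x^*$ and scale $r_J$, and use $r_j/r_J\le C2^{\gamma(J-j)}$. The powers of $2^{i^*}$ cancel, leaving
$$
2^j\mu(E_{j,i})\le Cu\,2^{i(d+\beta)}(2^j/M_J)^\eta.\tag{14}
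$$
Take the geometric mean of (13) and (14), with weight $\theta=\beta/(2d+4\beta)$ on (14). This gives
$$
2^j\mu(E_{j,i})\le Cu\,2^{-i\beta/2}(2^j/M_J)^{\eta\theta}.
$$
Summing over $i\ge0$ and $2^j<2M_J$ yields $\int_{G\cap\{\sigma<M_J\}}\sigma\,d\mu\le Cu$. ∎

### 3.2 Almost Sure Convergence

**Theorem 3.2 (Sufficiency).** *Condition (C) implies $\mathrm{SL}(\varphi)$.*

*Proof.* By linearity we may assume $Y\ge0$. Put $S_n(x)=\sum_{i\le n}Y_iK_n(x-X_i)$. It suffices to show that $S_n(x)/k_n(x)\to m(x)$, since the case $Y\equiv1$ then handles the denominator.

Fix $\lambda>1$ and a set $G$ from the proof of Theorem 3.1. For $x\in G$, divide the times into the finite classes
$$
\{n:\ \lambda^p\le n<\lambda^{p+1},\ \ \lambda^q\le k_n(x)<\lambda^{q+1}\},\qquad p,q\in\mathbb Z.
$$
If $n^-$ and $n^+$ are the least and greatest elements of the class of $n$, then
$$
\sum_{i\le n^-}Y_iK_{n^+}(x-X_i)\le S_n(x)\le\sum_{i\le n^+}Y_iK_{n^-}(x-X_i).\tag{15}
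$$
Let $\mathcal N(x)$ be the set of all these endpoints, and put $Z_n=YK_n(x-X)/k_n(x)$.

*Step 1: a convergent series.* Fix $z\in\mathbb R^d$ and $y>0$, and write $A_j=K_{2^j}(x-z)$. For $2^j\le n<2^{j+1}$,
$$
K_n(x-z)\le A_j\le K_n((x-z)/2).
$$
For each $j$ and each $s\in\mathbb Z$, at most $C_\lambda$ elements of $\mathcal N(x)\cap[2^j,2^{j+1})$ satisfy $2^{s-1}yA_j<k_n(x)\le2^syA_j$. If there is one, then $\sigma_{z,2^sy}(x)\ge2^j$. Summing first over $j$, we get
$$
\sum_{n\in\mathcal N(x)}n\min\Big\{1,\Big(\frac{yK_n(x-z)}{k_n(x)}\Big)^2\Big\}\le C_\lambda\sum_{s\in\mathbb Z}\min(1,4^{-s})\,\sigma_{z,2^sy}(x).
$$
By Theorem 3.1 and (M), the integral of the right side over $G$ is at most $Cy\varphi(y)$. Integrating over $(z,y)$ with the law of $(X,Y)$ shows that, for almost every $x\in G$,
$$
\sum_{n\in\mathcal N(x)}n\,E\min(1,Z_n^2)<\infty.\tag{16}
$$

*Step 2: truncated means.* By (2), $nEZ_n\to m(x)$. The event $Z_n>1$ forces $Y>k_n(x)$, and $k_n(x)\to\infty$. So (2) also gives, for every integer $q$,
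$$
\limsup_n\,nE[Z_n1_{Z_n>1}]\le E[Y1_{Y>q}\mid X=x].
$$
Letting $q\to\infty$, we find that $nE[Z_n1_{Z_n\le1}]\to m(x)$ for almost every $x\in G$.

*Step 3: conclusion.* Let $n,n'$ be the two endpoints of a class, in either order, and let $Z_{n,i}=Y_iK_n(x-X_i)/k_n(x)$. For $0<\delta\le1$, truncation and Chebyshev's inequality give
$$
P\Big(\Big|\sum_{i\le n'}Z_{n,i}-n'E[Z_n1_{Z_n\le1}]\Big|>\delta\Big)\le\lambda\delta^{-2}\,nE\min(1,Z_n^2).
$$
These probabilities are summable by (16). The Borel–Cantelli lemma, Step 2 and (15) give, almost surely,
$$
\lambda^{-2}m(x)\le\liminf_n\frac{S_n(x)}{k_n(x)}\le\limsup_n\frac{S_n(x)}{k_n(x)}\le\lambda^2m(x).
$$
Finally, let $\lambda\downarrow1$ and $\mu(G)\uparrow1$ along sequences. ∎

### 3.3 Divergence

**Theorem 3.3 (Necessity).** *Let $H$ be light or heavy, and suppose that (C) fails. Then there is a distribution with $X$ bounded, $Y\ge0$ and $EY\varphi(Y)<\infty$ such that, for $\mu$-almost every $x$,*
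$$
\limsup_n m_n(x)=\infty\quad\text{almost surely}.
$$
*Consequently, $\mathrm{SL}(\varphi)$ holds if and only if (C) holds.*

*Proof.* *Step 1: many short intervals of large index.* Fix $T>C_0$. Set $N_0=1$, and let $N_{l+1}$ be the least $b$ with $\Gamma(N_l,b)>T\varphi(b)$. This process never stops, since otherwise any rapidly growing continuation would satisfy (C). By (8), $h_{N_{l+1}}<h_{N_l}/2$, and hence $N_{l+1}>2N_l$.

For every integer $q\ge1$,
$$
\sum_l(N_l/N_{l+1})^q=\infty.\tag{17}
$$
Otherwise the subsequence $(N_{ql})_l$ would satisfy (C), because a product of $q$ positive numbers is at most the sum of their $q$-th powers.

It follows that, for every $q$ and every $n_0$, there is $\rho\ge2$ such that at least $\rho^q$ of the intervals $[N_l,N_{l+1}]$ start after $n_0$ and have $N_{l+1}/N_l\le\rho$. Indeed, if this failed for all $\rho=2^i$, the series (17) with exponent $q+1$ would converge.

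*Step 2: choosing stages.* We select intervals $[a_s,b_s]$, numbers $\rho_s\ge\max(2,b_s/a_s)$, and configurations $(F_s,\varepsilon_s,n_s)$ from Lemma 2.2 with values $V_s$. Write
$$
\delta_s=\rho_s^{-\kappa}h_{b_s},\qquad w_s=\prod_{t\le s}|F_t|^{-1},\qquad\pi_s=\frac1{|F_s|}\sum_{x\in F_s}\frac{n_s(x)}{b_s}=\frac{V_s}{\varepsilon_s|F_s|b_s},
$$
with $\delta_0=w_0=b_0=1$. Note that $\rho_s^{-\kappa-1}\le\pi_s\le1$.

The stages form consecutive finite batches $g=1,2,\dots$, and $g(s)$ denotes the batch of stage $s$. We arrange that
$$
h_{a_s}\le\rho_s^{-\kappa-5}\delta_{s-1},\qquad a_s\ge\rho_s^{\kappa+1}b_{s-1},\tag{18}
$$
$$
V_s\ge g(s)^3\varphi(b_s),\qquad1\le\sum_{s:\,g(s)=g}\pi_s\le2.\tag{19}
$$

To construct batch $g$, choose $n_0$ later than the last $b_s$, with $h_{n_0}$ smaller than the last $\delta_s$. Apply Step 1 with $T=Cg^3$, where $C$ is large enough for the first part of (19). Use the resulting $\rho$ throughout the batch.

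Let $D=\lceil(2\kappa+5)\log_2\rho\rceil$, and keep every $(D+1)$-st of the intervals found. Across $D$ skipped intervals the bandwidth falls, and time grows, by a factor of at least $\rho^{2\kappa+5}$. This gives (18).

If $q$ is large in terms of $\kappa$, at least $\rho^{\kappa+1}$ intervals are kept. We can therefore stop when the sum of the $\pi_s$ first reaches $1$, which completes (19). By (18) and induction, we also have $a_sw_s\ge2^s$.

*Step 3: the distribution.* Let $\xi_s$ be uniform on $F_s$, and let $\zeta_s$ be Bernoulli with mean $1/(b_sw_s)$, all independent. Define
$$
X=\sum_s\xi_s,\qquad E_s=\{\xi_s=0,\ \zeta_s=1\},\qquad y_s=\frac{g(s)\,w_s}{\varepsilon_s},\qquad Y=\sup_sy_s1_{E_s}.
$$
By (6), $1\le y_s\le g(s)b_s\le b_s^2$. Therefore
$$
\sum_sy_s\varphi(y_s)P(E_s)=\sum_s\frac{g(s)\varphi(y_s)\pi_s}{V_s}\le C\sum_gg^{-2}<\infty.
$$
Thus only finitely many $E_s$ occur almost surely, and $EY\varphi(Y)<\infty$.

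By (18), $\|\sum_{t>s}\xi_t\|\le\delta_s/16$ for all $s\ge0$. In particular, $X$ is bounded. Call the set of sums with prescribed first $s$ terms an *$s$-cell*. Each $s$-cell has diameter at most $\delta_s/8$, and distinct $s$-cells are at distance at least $\delta_s/2$. Hence each has mass $w_s$, and a point $x$ of the support determines its terms $x_s\in F_s$.

*Step 4: the denominator.* Fix $x$ in the support and a stage with $n=n_s(x_s)\ne0$. By separation, (K) and (18), the $(s-1)$-cells not containing $x$ contribute at most
$$
Cw_{s-1}(h_n/\delta_{s-1})^{d+\beta}\le Cw_s
$$
to $K_n*\mu(x)$. The $(s-1)$-cell containing $x$ contributes at most
$$
w_s\sum_{y\in F_s}H\Big(\big(\tfrac{\|x_s-y\|}{h_n}-\tfrac14\big)_+\Big).
$$
The last sum is at least $H(0)$, so it absorbs the first bound. The $s$-cell containing $x$ contributes at least $H(1)w_s$. Using (5), we obtain
$$
H(1)\,2^s\le k_n(x)\le C\,\frac{w_s}{\varepsilon_s}H\Big(\tfrac{\|x_s\|}{h_n}+\tfrac14\Big).\tag{20}
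$$
The denominator of $m_n(x)$ has variance at most $k_n(x)$. By Chebyshev's inequality and Borel–Cantelli, it is almost surely at most $2k_n(x)$ at all but finitely many of these times.

*Step 5: the numerator.* The variables $n_s(\xi_s)/b_s$ are independent, lie in $[0,1]$, and have means $\pi_s$ with infinite sum. Hence $\sum_sn_s(x_s)/b_s=\infty$ for $\mu$-almost every $x$. Fix such an $x$.

For $n=n_s(x_s)\ne0$, let $\mathcal A_s$ be the event that some observation with index in $(n/2,n]$ lies in the $(s-1)$-cell of $x$ and satisfies its copy of $E_s$. A single observation does so with probability $1/b_s$, so $P(\mathcal A_s)\ge n/(4b_s)$. The index ranges are disjoint by (18). Thus the events are independent, and infinitely many occur almost surely.

On $\mathcal A_s$, the numerator of $m_n(x)$ is at least $y_sH(\|x_s\|/h_n+1/4)$. By Step 4, $m_n(x)\ge c\,g(s)$ at infinitely many stages. Since $g(s)\to\infty$, this proves divergence. The equivalence follows from Theorem 3.2. ∎

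### 3.4 Critical Bandwidths

For light kernels, Lemma 2.2 lets us replace $\Gamma$ in (C) by the chain length $L$. The explicit bandwidths below are specified for large $n$, with initial terms chosen to satisfy (B).

**Theorem 3.4 (Critical Bandwidths for the Universal Strong Law).**

*(a) Let $H$ have compact support. Then $\mathrm{SL}(1)$ holds if and only if there is an increasing sequence $(N_l)$ with*
$$
\sum_l\frac{N_l}{N_{l+1}}<\infty,\qquad\sup_l\frac{h_{N_l}}{h_{N_{l+1}}}<\infty.
$$
*It holds for $h_n=n^{-c/\ell_2(n)}$, for every $c>0$. Whenever it holds, $h_n\ge n^{-C/\ell_2(n)}$ for some $C$ and all large $n$.*

*(b) Let $e^{-Ct^\alpha}\le H(t)\le Ce^{-ct^\alpha}$ for $t\ge1$, where $\alpha>0$. Then $\mathrm{SL}(1)$ holds for $h_n=n^{-c'\ell_3(n)/\ell_2(n)}$, for every $c'>0$. Whenever it holds, $h_n\ge n^{-C'\ell_3(n)/\ell_2(n)}$ for some $C'$ and all large $n$.*

*Proof.* Suppose that $N_0=1$ and $S=\sum_lN_l/N_{l+1}<\infty$. The arithmetic–geometric mean inequality gives $N_l\ge(l/S)^l$. Consequently, for $n\ge3$,
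$$
N_l\le n\quad\Longrightarrow\quad l+1\le C\,\frac{\log n}{\ell_2(n)}.\tag{21}
$$
For the positive statements we take $N_l=((l+1)!)^2$. Then $N_{l+1}/N_l=(l+2)^2$, and $\ell_2(n)\sim\log l$ uniformly on $[N_l,N_{l+1}]$.

(a) Any sufficiently large fixed bandwidth ratio gives a chain step, and $h_{n+1}\ge h_n/2$. Hence $L(a,b)\asymp1+\log(h_a/h_b)$, which proves the equivalence.

For the stated bandwidth, the derivative of $\log(1/h_n)$ with respect to $\log n$ is $O(1/\ell_2(n))$. So $\log(h_{N_l}/h_{N_{l+1}})$ is bounded. Conversely, bounded ratios give $\log(1/h_n)\le C(l+1)$ for $N_l\le n<N_{l+1}$, and (21) applies.

(b) Put $\lambda=\log l$, with $l$ large. For the stated bandwidth and $n<n'$ in $[N_l,N_{l+1}]$, differentiation gives
$$
\log\frac{h_n}{h_{n'}}\asymp\frac{\log\lambda}{\lambda}\,\log\frac{n'}n .
$$
In particular, $\log(h_{N_l}/h_{N_{l+1}})\le C\log\lambda$. If $n<n'$ is a chain step and $t=h_n/h_{n'}\ge2$, then
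$$
Ct^\alpha\ge\log\frac{n'}n\ge c\,\frac{\lambda}{\log\lambda},
$$
so $\log t\ge c\log\lambda$. Thus $L(N_l,N_{l+1})$ is bounded, and (C) holds.

For the converse, consider any interval $[a,b]$ and put $t_0=C(2+\log(b/a))^{1/\alpha}$. For large $C$ we have $t_0\ge2$ and $H(t_0)\le a/b$. Starting from $a$, move repeatedly to the first time at which the bandwidth has fallen by a factor $t_0$. This produces a chain whose bandwidth ratios are at most $2t_0$. Hence
$$
\log(h_a/h_b)\le C\,L(a,b)\log\big(2+\log(b/a)\big).
$$
Now assume (C) with $\varphi=1$, and cut $[1,n]$ at $N_1,\dots,N_l$, where $N_l\le n<N_{l+1}$. The last bound, concavity of the logarithm and (21) give
$$
\log\frac1{h_n}\le C(l+1)\log\Big(2+\frac{\log n}{l+1}\Big)\le C\log n\,\frac{\ell_3(n)}{\ell_2(n)}.
$$
The last step uses that $v\mapsto v\log(2+u/v)$ is increasing. ∎

### 3.5 Polynomial Tails

**Theorem 3.5 (Exact Moments for Polynomial Tails).** *Let $H(t)\asymp(1+t)^{-p}$ with $p>d$, and let $h_n=n^{-\gamma}$ with $0<\gamma<1/d$. Then $\mathrm{SL}(\varphi)$ holds if and only if $\varphi\ge c\psi$ for some $c>0$, where*
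$$
\psi=1\ \text{ if }p\gamma<1,\qquad\psi=\ell_3\ \text{ if }p\gamma=1,\qquad\psi=\ell_2\ \text{ if }p\gamma>1.
$$

*Proof.* Appendix B.5 shows that $\Gamma(a,b)$ is bounded in the first case. For large $b/a$, it is of order $\ell_2(b/a)$ in the second case and $\ell_1(b/a)$ in the third. The choice $N_l=((l+1)!)^2$ therefore satisfies (C) when $\varphi\ge c\psi$.

Conversely, assume (C) and cut $[1,n]$ at the $N_l$. By (21), for large $n$ some piece $[a,b]$ has $\log(b/a)\ge c\,\ell_2(n)$. Its index is at least $c\psi(n)$ in the last two cases, and at most $C\varphi(n)$. Theorem 3.3 completes the proof. ∎

## 4 Results

Theorems 3.2 and 3.3 reduce the strong law over all distributions to one deterministic condition on the kernel, the bandwidth and the moment weight. In particular, the window and Gaussian estimates need no truncation or recursion to satisfy the universal strong law. Both satisfy it for the explicit bandwidths of Theorem 3.4, in every dimension and for every design distribution.

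For these kernels the law forces $h_n=n^{-o(1)}$. The kernel tail also matters. With $h_n=n^{-\ell_3(n)/\ell_2(n)}$, the Gaussian estimate obeys the universal strong law and the window estimate does not. For polynomial tails the boundary lies exactly at $p\gamma=1$, where the required moment is $E|Y|\ell_3(|Y|)<\infty$.

## 5 Conclusions

For bandwidths with $h_n\downarrow0$ and $nh_n^d\uparrow\infty$, and for light or heavy radial kernels, we have characterized the universal strong law for the Nadaraya–Watson estimate. Under (1), the same criterion decides every moment weight satisfying (M). For profiles that are neither light nor heavy, we have proved only sufficiency. Non-monotone and data-dependent bandwidths are not covered.

## Symbols and Notation

| Symbol | Description |
|---|---|
| $m,\ m_n$ | Regression function and its kernel estimate |
| $H,\ K_n,\ h_n$ | Kernel profile, scaled kernel and bandwidth |
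| $k_n(x)$ | Expected denominator at $x$ |
| $\mathrm{SL}(\varphi)$ | Strong law for all distributions with $E\lvert Y\rvert\varphi(\lvert Y\rvert)<\infty$ |
| $\tau_{I,\nu},\ \sigma_{z,u}$ | Last time at which one response dominates |
| $\Gamma(a,b)$ | Influence index of $[a,b]$ |
| $L(a,b)$ | Greatest chain length in $[a,b]$ |
| $V$ | Value of a test configuration |
| $\ell_j$ | $j$-fold logarithm, truncated below at $1$ |

## Appendix A. Additional Details on the Kernels

The requirements $H\le1$ and $H(1)>0$ are normalizations, obtained by rescaling the profile and the bandwidth.

Every compactly supported profile satisfying (K) is light, since $H(At)=0$ for $t\ge1$ when $A$ is large. This includes the window and Epanechnikov kernels.

The profiles of Theorem 3.4(b) are light, since $Ce^{-cA^\alpha t^\alpha}\le e^{-2Ct^\alpha}$ for $t\ge1$ and large $A$. This includes $e^{-t^\alpha}$ and $1/(1+e^{t^\alpha})$ for every $\alpha>0$.

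The Student profiles $(1+t^2)^{-p/2}$ with $p>d$ are heavy.

## Appendix B. Technical Proofs

### B.1 Proof of Lemma 2.1

Split $B(0,Rh)$ into at most $CR^d$ sets $Q$ of diameter at most $h$. On $Q$ we have $K_n*\nu\ge H(1)\nu(Q)$ for all $n\in I$. Each $Q$ therefore contributes at most $v/H(1)$ to (7).

On the shell $2^{i-1}h<\|x\|\le2^ih$ we have $K_n(x/2)\le C2^{-i(d+\beta)}$. By (7), this shell contributes at most $C2^{-i\beta}$ to $\int\tau_{I,\nu}\,d\nu$, and $B(0,h)$ contributes at most $C$. This proves (8).

For (9), split $[a,b]$ according to $2^{-i-1}h_a<h_n\le2^{-i}h_a$ and sum (8) over $i$. ∎

### B.2 Proof of Lemma 2.2 for Light Kernels

*Thinning.* For $R\ge1$, define an *$R$-chain* like a chain, with $H(Rh_{n_i}/h_{n_{i+1}})$ in place of $H(h_{n_i}/h_{n_{i+1}})$. We claim that there is an integer $D(R)$, with $3\le D(R)\le C\log(2R)$, such that every $R$-chain satisfies
$$
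H\Big(\frac{h_{n_p}}{4h_{n_q}}\Big)\le\Big(\frac{n_p}{n_q}\Big)^2\qquad\text{whenever }q-p\ge D(R).\tag{22}
$$
Put $r=q-p$, and let $t$ be the largest of the $r$ intervening bandwidth ratios. Then $H(Rt)^r\le n_p/n_q$ and $h_{n_p}/h_{n_q}\ge2^{r-1}t$. Let $j=\lceil\log_2(2r)\rceil$. For $r\ge C\log(2R)$ we have $2^{r-3}\ge A^jR$, and so
$$
H\Big(\frac{h_{n_p}}{4h_{n_q}}\Big)\le H(A^jRt)\le H(Rt)^{2r}\le\Big(\frac{n_p}{n_q}\Big)^2.
$$
This proves (22). Keeping every $D(R)$-th term gives a chain, so an $R$-chain in $[a,b]$ has length at most $D(R)L(a,b)$.

*Upper bound.* Fix $\nu$ and write $\tau=\tau_{[a,b],\nu}$. For $R=2^i$, $i\ge0$, let
$$
E_n=\{x:\tau(x)=n,\ Rh_n/2<\|x\|\le Rh_n\},\qquad v=H(R/4).
$$
For $R=1$, omit the lower bound on $\|x\|$ and take $v=1$. The sets $E_n$ are disjoint, and $nK_n*\nu\le v$ on $E_n$.

Consider only times with $E_n\ne\emptyset$, and select the largest. After selecting $n'$, select the largest $n<n'$ with
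$$
h_n\ge2h_{n'},\qquad H(2Rh_n/h_{n'})\le n/n',
$$
and continue as long as possible. In increasing order, the selected times form a $2R$-chain. Assign each time $n$ to the least selected $n'\ge n$.

The times assigned to $n'$ with $h_n<2h_{n'}$ contribute at most $CR^dv$ to $\sum_nn\,\nu(E_n)$, by (7). Fix $x'\in E_{n'}$. Every other time assigned to $n'$ satisfies
$$
n<n'H(2Rh_n/h_{n'})\le n'K_{n'}(x'-x)\qquad(x\in E_n).
$$
Together these times contribute at most $n'(K_{n'}*\nu)(x')\le v$. Hence
$$
\sum_nn\,\nu(E_n)\le CR^dv\log(4R)\,L(a,b).
$$
Summing over dyadic $R$ and using (K) gives $\Gamma(a,b)\le CL(a,b)$.

*The configuration.* Thin a longest chain to obtain $n_1<\dots<n_T$ with $T\ge cL(a,b)$. All pairs satisfy the inequality in (22), and successive ratios of times and of bandwidths are at least $8$.

Fix a unit vector $e$. Let $F^p$ consist of $\lceil b/n_p\rceil$ equally spaced points of the segment $\{te:h_{n_p}/2\le t\le3h_{n_p}/4\}$. Put $F=\{0\}\cup\bigcup_pF^p$, with $n(x)=n_p$ on $F^p$ and $n(0)=0$.

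For $x\in F^q$, the right side of (5) is at least $H(1)$. For $y\in F^p$ with $p<q$, we have $\|x-y\|/h_{n_q}-1/4\ge h_{n_p}/(4h_{n_q})$. The sum in (5) is therefore at most
$$
1+\sum_{p\ge q}\frac{2b}{n_p}+\sum_{p<q}\frac{2b}{n_p}\Big(\frac{n_p}{n_q}\Big)^2\le\frac{7b}{n_q}.
$$
Thus (5) holds with $\varepsilon=H(1)/(7b)$, and $V\ge TH(1)/7$. Altogether,
$$
cL(a,b)\le V\le\Gamma(a,b)\le CL(a,b).
$$
Finally, $|F|\le5\rho$, $F\subset B(0,h_a)$, and distinct points are at distance at least $h_b/(8\rho)$. Since $\rho\ge2$, the size bounds follow. ∎

### B.3 Proof of Lemma 2.2 for Heavy Kernels

By (9), there are a constant $R_0$ and a measure $\nu$ such that $\tau=\tau_{[a,b],\nu}$ satisfies
$$
\int_{B(0,R_0h_a)}\tau\,d\nu\ge\Gamma(a,b)-2.
$$
Take a grid of half-open cubes of diameter $h_b$, with a vertex at $0$. The number $M$ of cubes meeting this ball is at most $C(h_a/h_b)^d\le C\rho$. For each such cube $Q$, let $n_Q=\max_Q\tau$ be attained at $x_Q$. Discard the cubes with $n_Q=0$. The others satisfy $\nu(Q)\le1/(aH(1))$.

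Put $\varepsilon_0=1/(bM)$. In each remaining cube, place $\lfloor\nu(Q)/\varepsilon_0\rfloor\le C\rho^2$ equally spaced points on the middle third of a main diagonal, and assign them the time $n_Q$. Add the origin with time $0$. The resulting set $F$ satisfies the size bounds for a fixed $\kappa$.

Let $x\in F\cap Q$ with $x\ne0$, and let $n=n_Q$. Since $H$ is heavy, shifting its argument by a bounded amount, or halving it, changes its value by a bounded factor. Also $\varepsilon_0\le\nu(Q)$, which controls the term $y=0$. Therefore
$$
n\varepsilon_0\sum_{y\in F}H\Big(\big(\tfrac{\|x-y\|}{h_n}-\tfrac14\big)_+\Big)\le Cn(K_n*\nu)(x_Q)\le CK_n(x_Q/2)\le C_1H\Big(\tfrac{\|x\|}{h_n}+\tfrac14\Big).
$$
Thus (5) holds with $\varepsilon=\varepsilon_0/C_1$, and
$$
C_1V\ge\sum_Qn_Q\big(\nu(Q)-\varepsilon_0\big)\ge\Gamma(a,b)-3.\qquad∎
$$

### B.4 Proof of Lemma 2.3

Write $v_n=nh_n^d$. For fixed $q$ and large $n$, the interval $[n,2^qn]$ meets at most two of the intervals $[N_l,N_{l+1})$. Hence $\Gamma(n,2^qn)\le C_1$, with $C_1$ independent of $q$.

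Suppose that $v_{2^qn}\le2v_n$. Let $\nu$ have density $c/v_n$ on $B(0,h_n)$, where $c=H(1)/(2\int H(\|x\|)\,dx)$. For $n'\in[n,2^qn]$ we have $n'K_{n'}*\nu\le H(1)$, and so $\tau_{[n,2^qn],\nu}\ge n'$ on $B(0,h_{n'})$. Consequently,
$$
\Gamma(n,2^qn)\ge\frac12\sum_{i=0}^q2^in\,\nu(B(0,h_{2^in}))\ge c'q.
$$
Fix $q>\max(1,C_1/c')$. Then $v_{2^qn}>2v_n$ for all large $n$. By monotonicity, $v_{n'}/v_n\ge c(n'/n)^{1/q}$ for $n\le n'$. This is (1) with $\gamma=(1-1/q)/d$. ∎

### B.5 The Influence Index for Polynomial Tails

Assume the hypotheses of Theorem 3.5. Take $\beta=p-d$ and put $\omega=1/\gamma-p$.

*The case $\omega<0$.* The upper bound is (9). For the lower bound, let $n_i=2^ia\le b$ with $i\ge0$, and let $\nu$ put mass $c/n_i$ at $x_i=h_{n_i}e$, where $\|e\|=1$. For small $c$,
$$
n_q(K_{n_q}*\nu)(x_q)\le Cc\Big(\sum_{i\ge q}2^{q-i}+\sum_{i<q}2^{(q-i)(1-p\gamma)}\Big)\le H(1).
$$
Each atom thus contributes at least $c$, and $\Gamma(a,b)\ge c\log_2(b/a)$.

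*Upper bounds for $\omega\ge0$.* Fix $\nu$ and write $\tau=\tau_{[a,b],\nu}$. On $\{\tau>0\}$, put $r(x)=\max(\|x\|,h_{\tau(x)})$. For $i\in\mathbb Z$, define
$$
U_i=\{\tau>0,\ 2^{-i-1}<r\le2^{-i}\},\qquad u_i=2^{ip}\nu(U_i),\qquad P_i=\sum_{j\le i}u_j.
$$
Let $x\in U_i$ and $n=\tau(x)$. Then $K_n(x/2)\le Ch_n^p2^{ip}$, while $K_n(x-y)\ge ch_n^p2^{jp}$ for $y\in U_j$ with $j\le i$. Hence $nP_i\le C2^{ip}$. Also $n\ge2^{i/\gamma}$. If $J$ is the largest index with $U_J\ne\emptyset$, we conclude that
$$
\int_{U_i}\tau\,d\nu\le C\frac{u_i}{P_i},\qquad P_J\le C2^{-J\omega}.\tag{23}
$$
For $R\ge1$, call $x$ *near* if $\|x\|\le Rh_{\tau(x)}$, and *far* otherwise. Near points of $U_i$ have $\tau\le(2^{i+1}R)^{1/\gamma}$. They therefore contribute at most
$$
CR^{1/\gamma}2^{i\omega}u_i\tag{24}
$$
to $\int\tau\,d\nu$.

Suppose that $\omega>0$, and use $R=2^{(J-i)\omega\gamma/2}$ on $U_i$. By (23) and (24), its near points contribute at most $C2^{-(J-i)\omega/2}$. Its far points have $\|x\|>2^{-i-1}$ and $h_{\tau(x)}<2^{-i}/R$. Summing (8) over these dyadic bandwidth scales bounds their contribution by $CR^{-\beta}$. Both bounds are summable over $i\le J$, so $\Gamma(a,b)\le C$.

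Suppose that $\omega=0$, and use $R=\ell_1(b/a)^{1/\beta}$ everywhere. There are $O(\ell_1(b/a))$ dyadic bandwidth scales, so all far points together contribute at most $C$, by (8). Near points in shells with $P_i\le R^{-p}$ contribute at most $C$, by (24). By (23), the remaining shells contribute at most
$$
C\sum_{i:\,P_i>R^{-p}}\frac{u_i}{P_i}\le C(1+\log R).
$$
Thus $\Gamma(a,b)\le C\ell_2(b/a)$.

*Lower bound for $\omega=0$.* Let $b/a$ be large, and put $\Lambda=\lfloor c_1\log(b/a)\rfloor$ with $c_1$ small. Give $\nu$ the density $c\Lambda^{-1}\|y\|^{p-d}$ on $B(0,h_a)$. Here $nK_n(z)\asymp(h_n+\|z\|)^{-p}$. Splitting the convolution at $\|y\|=2\|x\|$ gives, for $h_n\le\|x\|\le h_a$,
$$
n(K_n*\nu)(x)\le\frac{Cc}\Lambda\Big(\log\frac{2h_a}{\|x\|}+\Big(\frac{\|x\|}{h_n}\Big)^{p-d}\Big).
$$
For $\sqrt\Lambda\le i\le\Lambda$, consider the annulus $2^{-i}h_a\le\|x\|<2^{1-i}h_a$ and the time $n=\lceil a2^{ip}\Lambda/i\rceil\in[a,b]$. On this annulus, $h_n\le\|x\|$ and $(\|x\|/h_n)^p\asymp\Lambda/i\le i$. For small $c$ it follows that
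$$
n(K_n*\nu)(x)\le Cc\,i/\Lambda\le K_n(x/2).
$$
The annulus has mass of order $1/(\Lambda a2^{ip})$, so it contributes at least $c'/i$ to $\int\tau\,d\nu$. Summing over $i$ gives $\Gamma(a,b)\ge c''\log\Lambda$, which is of order $\ell_2(b/a)$. ∎
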